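\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dom}{\operatorname{dom}}

\title{Positivstellensatz Lower Bounds for Random $K$-SAT\\ Beyond Bounded Product-Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\footnotesize
A Positivstellensatz refutation may multiply input inequalities together, and the largest number of factors is its product-width. Fang et al.\ proved exponential size lower bounds for random $K$-SAT of logarithmic width when the product-width is at most a small multiple of $N/\log N$, and did not treat unrestricted products. We ask how far this restriction can be relaxed. As in their work, clauses are linear inequalities and size counts only the monomials of the squared polynomials, so products cost nothing. Our lower bounds hold with high probability over the clause supports, simultaneously for all unsatisfiable signings. For every fixed $K\ge3$ and fixed clause density, refutations need size $2^{\Omega(N)}$ at any product-width. For $K=\lceil c\log_2N\rceil$ with $c<1$ and $O(N2^K)$ clauses, they need size $\exp(N^{1-c-\varepsilon})$ at any product-width. For every $c>0$, including the range $c>1$ of Fang et al., they need degree $\Omega(N)$ at any product-width, and size $2^{\Omega(N)}$ up to product-width $aN$ for a constant $a>0$. The size bound extends to all product-widths if products are charged for their expansions. In the other direction, every unsatisfiable CNF with $M$ clauses has a refutation of size $M+1$ once one variable, one unit clause and $M$ subsumed clauses are added, although the required degree does not fall. Hence there is no size--degree trade-off independent of the product-width, and the dependence on product-width in the trade-off of Atserias and Hakoniemi is optimal up to a constant. The size of refutations with uncharged products of unrestricted width remains open for $c\ge1$.
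\end{abstract}

\clearpage
\tableofcontents
\newpage

\section{Introduction}

A product of nonnegative quantities is nonnegative. This rule is what distinguishes the Positivstellensatz (PS) proof system~\cite{gv2001} from Sum-of-Squares (SOS). An SOS refutation multiplies each input inequality by squares. A PS refutation may first multiply any number of input inequalities together. The difference matters when clauses are written as linear inequalities, as they are in integer programming.

Linear degree lower bounds for constant-width formulas go back to Grigoriev~\cite{grigoriev2001} and Schoenebeck~\cite{schoenebeck2008}. Size is harder to bound, because a short proof can have high degree. The exponential bounds for static Lov\'asz--Schrijver proofs~\cite{ghp2002,ki2006} allow one input inequality in each term. Atserias and Hakoniemi~\cite{ah2019} proved a size--degree trade-off for PS, but it contains an additive term proportional to the product-width. It gives no information once a product has as many factors as the degree lower bound.

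Fang, Li, Liu, Luo, Tong and Xu~\cite{fang2026} recently studied random formulas of width $K=\lceil c\log_2N\rceil$ with $c>1$. They turn a uniquely satisfiable formula into an unsatisfiable companion by changing the signs in one clause. To cover these companions, they prove lower bounds for every unsatisfiable signing of a typical incidence graph. For PS they obtain size $2^{\Omega(N)}$ when the product-width is at most a small multiple of $N/\log N$. For unrestricted products their argument gives degree $\Omega(N/\log N)$, and they list this case among those that need a new argument.

This leads to the question studied here:
\[
 \emph{Do long products of clause inequalities shorten refutations?}
\]

The answer depends on the formula. In the list below, each lower bound holds with high probability over the supports and for all unsatisfiable signings at once. Size is measured as in~\cite{ah2019,fang2026}, where a product costs nothing.

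\begin{itemize}
\item \textbf{Constant-Width Clauses:} For fixed $K\ge3$ and $M=O(N)$, every PS refutation has size $2^{\Omega(N)}$, whatever its product-width (Theorem~\ref{thm:constant}). To our knowledge this is the first superpolynomial size lower bound for PS with unrestricted products of clause inequalities.

\item \textbf{Logarithmic Width Below $\log_2N$:} For $K=\lceil c\log_2N\rceil$ with $0<c<1$ and $M=O(N2^K)$, every PS refutation has size at least $\exp(N^{1-c-\varepsilon})$, again at any product-width (Theorem~\ref{thm:sublog}).

\item \textbf{Every Logarithmic Width:} For all $c>0$ and $M=O(N2^K)$, every PS refutation has degree $\Omega(N)$, which is the optimal order. The size bound $2^{\Omega(N)}$ holds up to product-width $aN$ (Theorem~\ref{thm:degree}). It holds at any product-width if products are charged for their expansions (Corollary~\ref{cor:expanded}). These statements apply to the companions of~\cite{fang2026}.

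\item \textbf{Failure of the Size--Degree Trade-off:} Adding a unit clause on a new variable and $M$ subsumed clauses gives any unsatisfiable CNF a refutation of size $M+1$ (Theorem~\ref{thm:padding}). This yields $4$-CNFs that need size $2^{\Omega(N)}$ at product-width $aN$ and have size $O(N)$ at product-width $6N$ (Corollary~\ref{cor:tradeoff}).
\end{itemize}

The lower bounds use two opposite devices. In the first two results we erase a long product by making one of its clauses \emph{tight}, meaning that exactly one literal is true. In the third we keep every clause far from tight, and approximate the square root of a product by a polynomial whose degree is linear in the number of factors.

Several tools are taken from earlier work. Parity pseudoexpectations are due to Grigoriev and Schoenebeck, and Tulsiani~\cite{tulsiani2009} used them with linear codes. Greedy removal of wide monomials comes from Clegg, Edmonds and Impagliazzo~\cite{cei1996}, and closures in expanders from Alekhnovich and Razborov~\cite{ar2003}. The ratios of partition functions in Section~\ref{sec:sublog} are familiar from the hard-core model and the local lemma~\cite{ss2005}.

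\section{Preliminaries}

\subsection{Positivstellensatz Refutations}

A formula has $N$ variables and $M$ indexed clauses. The support $E_C$ of a clause $C$ is its set of variables. Each $x_i$ has a twin $\bar x_i$, and a literal is one of these $2N$ variables. Put
\[
 t_C=\sum_{\ell\in C}\ell,\qquad g_C=t_C-1.
\]
The axioms are $g_C\ge0$ for each clause and $\ell\ge0$ for each literal.

\begin{definition}[PS refutation]
A PS refutation is an identity
\[
 -1\equiv\sum_s h_s^2\prod_{g\in J_s}g,
\]
where each $h_s$ is a nonzero real polynomial and each $J_s$ is a set of axioms. The symbol $\equiv$ means equality on $\{0,1\}^N$ with $\bar x_i=1-x_i$. The \emph{degree} is $\max_s(2\deg h_s+|J_s|)$. The \emph{product-width} is $\max_s|J_s|$. The \emph{size} is the total number of monomials in the $h_s$.
\end{definition}

Every unsatisfiable formula has a refutation of degree $2N+1$ and size $2^N$: multiply the squared indicator of each assignment by a clause that it falsifies.

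Since $\ell\equiv\ell^2$, literal axioms can be moved into $h_s$ without increasing the size. In lower bound proofs we do so, and write each term as $h^2G_J$, where $J$ is a set of clauses and $G_J=\prod_{C\in J}g_C$. If the original degree was $\delta$, then $\deg h+|J|\le\delta$ in every term. We regard each monomial as a conjunction of literals and discard those that vanish identically. The \emph{width} of a monomial is its number of literals.

We use one published result on PS.

\begin{theorem}[Atserias--Hakoniemi {\cite[Theorem~1]{ah2019}}]\label{thm:ah}
Suppose that a system of linear inequalities in $N$ pairs of twin variables has a PS refutation of size $S$ and product-width at most $w$, where $w\ge1$. Then it has a PS refutation of degree at most
\[
 4\sqrt{2(N+1)\log S}+w+4.
\]
\end{theorem}

\subsection{Random Supports}

The supports are independent uniform $K$-subsets of the variables. A \emph{signing} is any choice of literal signs on these supports. Fix $A_0>0$. We consider two regimes:
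\begin{itemize}
\item \emph{constant width}: $K\ge3$ is fixed and $M\le A_0N$;
\item \emph{logarithmic width}: $K=\lceil c\log_2N\rceil$ for a fixed $c>0$, and $M\le A_0N2^K$.
\end{itemize}
Implied constants may depend on the fixed parameters, and $N$ is always sufficiently large.

For a set $T$ of clauses, let $\Gamma(T)$ be the union of their supports. Let $\partial T$ be the set of variables in exactly one of the supports, and $E(T)$ the set of variables in an odd number of them. Thus $\partial T\subseteq E(T)$. The supports form an \emph{$(r,\rho)$-expander} if $|\partial T|\ge\rho|T|$ whenever $|T|\le r$. A set of clauses is \emph{connected} if the intersection graph of its supports is connected.

The following estimates are standard; see~\cite{cs1988} and~\cite[Section~6.3]{fang2026}.

\begin{lemma}[typical supports]\label{lem:supports}
Each of the following holds with probability $1-o(1)$.
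\begin{enumerate}
\item[(a)] At constant width, the supports form a $(\kappa N,\,3(K-2)/4)$-expander for a constant $\kappa>0$.
\item[(b)] At constant width, given $\varepsilon>0$, there is a constant $\sigma>0$ such that every set of at most $\sigma N$ variables meets at most $\varepsilon N$ clauses.
\item[(c)] At logarithmic width, given $0<\eta<1/2$, the supports form a $(\kappa N/K,\,(1-2\eta)K)$-expander for a constant $\kappa>0$. Each variable lies in at most $\Delta=2A_0K2^K$ clauses.
\end{enumerate}
\end{lemma}

\begin{proof}
If $|T|=s$ and $|\partial T|<\rho s$, then $|\Gamma(T)|<t:=(K+\rho)s/2$. For $Ks\le N$, the probability that such a $T$ exists is at most
\[
 \binom Ms\left(\frac{eN}{t}\right)^{t}\left(\frac tN\right)^{Ks}
 \le\left[\frac{eM}{s}\,e^K\left(\frac{Ks}{N}\right)^{(K-\rho)/2}\right]^s.
\]
In (a) we have $(K-\rho)/2\ge9/8$, so the bracket is $O((s/N)^{1/8})$. In (c) the bracket is at most $eA_0N(2e\kappa^\eta)^K$, which is $O(N^{-2})$ for small $\kappa$. In both cases the sum over the stated range of $s$ is $o(1)$ when $\kappa$ is small.

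The failure probability in (b) is at most $2^{N+M}(K\sigma)^{\varepsilon N}$, which is $o(1)$ for small $\sigma$. The bound $\Delta$ follows from Chernoff's inequality, since $2^K\ge N^c$.
\end{proof}

\subsection{Parity Pseudoexpectations}

For a set $W$ of variables, put $\chi_W=(-1)^{\sum_{i\in W}x_i}$. The degree of a function on the cube is its degree as a multilinear polynomial. We write $\one_\alpha$ for the indicator of a partial assignment $\alpha$.

A \emph{parity system} gives each clause $C$ a group $V_C$ of subsets of $E_C$ under symmetric difference, and a homomorphism $b_C:V_C\to\{\pm1\}$. An assignment to $E_C$ is \emph{allowed} if $\chi_{W}=b_C(W)$ for all $W\in V_C$. We require that allowed assignments satisfy $C$.

A \emph{combination} is a tuple $v=(v_C)$ with $v_C\in V_C$. Its length $|v|$ is the number of nonempty entries. Let $E(v)$ be the symmetric difference of the entries, and let $b(v)=\prod_Cb_C(v_C)$. The system is \emph{$(r,\rho)$-expanding} if $|E(v)|\ge\rho|v|$ whenever $|v|\le r$. A combination is \emph{short} if $|v|\le r/2$. An assignment $\alpha$ to a set $U$ is \emph{consistent} if $\chi_{E(v)}(\alpha)=b(v)$ for every short $v$ with $E(v)\subseteq U$.

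\begin{lemma}[parity pseudoexpectation]\label{lem:pe}
Take an $(r,\rho)$-expanding parity system with $r\ge4$ and $\rho>0$, and put $D=\lfloor\rho r/8\rfloor$. There is a linear functional $\pE$ on functions of degree at most $2D$, with $\pE[1]=1$, such that:
\begin{enumerate}
\item[(a)] $\pE[h^2]\ge0$ whenever $\deg h\le D$;
\item[(b)] $\pE[\varphi q]=0$ whenever $\deg q\le2D-K$ and $\varphi$ is a function of the variables of one clause that vanishes on its allowed assignments;
\item[(c)] $\pE[\one_\alpha]>0$ for every consistent assignment $\alpha$ to at most $2D$ variables.
\end{enumerate}
\end{lemma}

\begin{proof}
For $|W|\le2D$, put $\pE[\chi_W]=b(v)$ if $W=E(v)$ for a short $v$, and $\pE[\chi_W]=0$ otherwise. Expansion shows that $v$ is unique and that $|v|\le2D/\rho\le r/4$. In particular, the sum of two such combinations is short.

On sets of size at most $D$, relate $W$ and $W'$ if $W\triangle W'=E(v)$ for a short $v$. This is an equivalence relation. The matrix $\pE[\chi_W\chi_{W'}]$ vanishes between classes. Within the class of $W_0$ it equals $\pE[\chi_W\chi_{W_0}]\,\pE[\chi_{W'}\chi_{W_0}]$. This proves (a).

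Let $W'\in V_C$. Since $r/4+1\le r/2$, we have $\pE[\chi_{W\triangle W'}]=b_C(W')\pE[\chi_W]$ whenever both sets have size at most $2D$. Hence $\pE[\varphi q]=\pE[\varphi q\,b_C(W')\chi_{W'}]$. The average of $b_C(W')\chi_{W'}$ over $V_C$ is the indicator of the allowed assignments, which proves (b).

Finally, $\pE[\one_\alpha]=2^{-|U|}\sum_vb(v)\chi_{E(v)}(\alpha)$, where $v$ ranges over the short combinations with $E(v)\subseteq U$. The sum is nonempty, and each summand is $1$ when $\alpha$ is consistent.
\end{proof}

The \emph{odd system} has $V_C=\{\varnothing,E_C\}$ and allows the assignments with an odd number of true literals. Its combinations are sets of clauses, and it is $(r,\rho)$-expanding on any $(r,\rho)$-expander. It allows every tight assignment, and a tight assignment gives $g_C=0$.

\begin{lemma}[restriction criterion]\label{lem:criterion}
Use the odd system on an $(r,\rho)$-expander, with $r$, $\rho$ and $D$ as in Lemma~\ref{lem:pe}. Put
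\[
 d=D/3,\qquad w=D/(3K).
\]
Given a PS refutation, call a monomial \emph{wide} if its width exceeds $d$, and call a set $J$ \emph{wide} if $|J|>w$. There is no consistent assignment to at most $d$ variables that falsifies every wide monomial and makes a clause tight in every wide set.
\end{lemma}

\begin{proof}
Suppose $\alpha$ is such an assignment, and multiply the refutation by $\one_\alpha$. The wide monomials and wide products disappear. We obtain
\[
 -\one_\alpha\equiv\sum\one_\alpha h^2G_J,\qquad\deg h\le d,\quad|J|\le w.
\]
Expand each term over the assignments $\beta$ to $\Gamma(J)$:
\[
 \pE[\one_\alpha h^2G_J]=\sum_\beta G_J(\beta)\,\pE[(\one_\alpha\one_\beta h)^2].
\]
The function being squared has degree at most $2d+Kw=D$. If $\beta$ falsifies a clause of $J$, the summand vanishes by Lemma~\ref{lem:pe}(b). Otherwise it is nonnegative by Lemma~\ref{lem:pe}(a). Thus $\pE[\one_\alpha]\le0$, contrary to Lemma~\ref{lem:pe}(c).
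\end{proof}

Taking $\alpha$ empty shows that every refutation has degree greater than $w$.

\section{Constant-Width Clauses}

We build the assignment of Lemma~\ref{lem:criterion} one step at a time. The main point is that nearly every clause can still be made tight at each step.

\begin{theorem}[unrestricted products at constant width]\label{thm:constant}
Fix $K\ge3$ and let $M\le A_0N$. With probability $1-o(1)$ over the supports, every PS refutation of every unsatisfiable signing has size $2^{\Omega(N)}$ and degree $\Omega(N)$, with no restriction on product-width.
\end{theorem}

\begin{proof}
Put $\rho=3(K-2)/4$ and $r=\kappa N$, as in Lemma~\ref{lem:supports}(a). Then $d$ and $w$ in Lemma~\ref{lem:criterion} are $\Omega(N)$, which gives the degree bound. Note that $5\rho>K$.

Let $\alpha$ be a consistent assignment to a set $U$ with $|U|\le\sigma N$, where $\sigma>0$ is a small constant chosen below.

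\paragraph{The closure.}
Let $T_0$ be a largest set of at most $r$ clauses with $|\partial T_0\setminus U|\le\rho|T_0|/2$. Expansion gives $|T_0|\le2|U|/\rho\le r/2$. Put $U_1=U\cup\Gamma(T_0)$. Every nonempty set $T$ disjoint from $T_0$ with $|T|\le r/2$ satisfies
\begin{equation}\label{eq:closure}
 |\partial T\setminus U_1|>\rho|T|/2.
\end{equation}
Otherwise $T\cup T_0$ would contradict the choice of $T_0$, because
\[
 \partial(T\cup T_0)\setminus U\subseteq(\partial T_0\setminus U)\cup(\partial T\setminus U_1).
\]

Put $L=\lfloor2K/\rho\rfloor$. Call a clause \emph{remote} if it lies in no connected set of at most $L+1$ clauses that meets $U_1$. We have $|U_1|\le(1+2K/\rho)\sigma N$. Applying Lemma~\ref{lem:supports}(b) $L+1$ times, we can choose $\sigma$ so that, for every $U$ of the stated size, at most $w/4$ clauses are not remote. We also require $\sigma N\le d/4$.

\paragraph{Remote clauses are unconstrained.}
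Let $C$ be remote, so that $E_C$ is disjoint from $U_1$. We claim that $\alpha$ together with any allowed assignment to $E_C$ is consistent.

Let $T$ be short with $E(T)\subseteq U\cup E_C$, and put $T'=T\setminus(T_0\cup\{C\})$. Suppose $T'$ is nonempty. Then $\partial T'\subseteq E(T')\subseteq U_1\cup E_C$, so \eqref{eq:closure} gives $|T'|\le L$. Let $T''$ be a connected component of $T'$. Its boundary also lies in $U_1\cup E_C$, and by \eqref{eq:closure} it meets $E_C$. Since $C$ is remote, $T''$ avoids $U_1$. Hence $\partial T''\subseteq E_C$.

If $|T''|=1$, then its clause has the same support as $C$, which contradicts expansion. If $|T''|\ge2$, then $\partial T''$ and $\partial(T''\cup\{C\})$ are disjoint subsets of $E_C$. This gives $5\rho\le K$, again a contradiction.

Thus $T\subseteq T_0\cup\{C\}$. The set $E(T\setminus\{C\})$ lies in both $U_1$ and $U\cup E_C$, and hence in $U$. So $\alpha$ satisfies the equation of $T\setminus\{C\}$. The allowed assignment satisfies the equation of $C$, and the claim follows.

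Call a variable \emph{free} if it is outside $U$ and lies only in remote clauses. Either value of a free variable extends $\alpha$ consistently. For a variable in some clause this follows from the claim, because a restriction of a consistent assignment is consistent. For a variable in no clause it is immediate. At most $|U|+Kw/4\le d/2$ variables are not free.

\paragraph{Removing the wide terms.}
Consider a refutation of size $S$. It has at most $S$ wide monomials and at most $S$ wide sets. Start with the empty assignment.

Each wide monomial contains at least $d/2$ free variables. By averaging, some value of some free variable falsifies a fraction at least $d/(4N)$ of the surviving wide monomials. Each wide set contains at least $w/2$ remote clauses. So some remote clause belongs to a fraction at least $w/(2M)$ of the surviving wide sets, and making it tight removes them all.

Both fractions are $\Omega(1)$, and each step assigns at most $K$ variables. After assigning $O(1+\log S)$ variables, nothing wide survives. If $\log S$ is less than a sufficiently small multiple of $N$, then $|U|\le\sigma N$ throughout. The final assignment contradicts Lemma~\ref{lem:criterion}.
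\end{proof}

\section{Logarithmic-Width CNF}

\subsection{Unrestricted Products Below Width \texorpdfstring{$\log_2N$}{log N}}\label{sec:sublog}

At logarithmic width each variable lies in polynomially many clauses. A wide set could then consist entirely of clauses that meet the variables already assigned. We avoid this by choosing the whole assignment at random.

\begin{theorem}[unrestricted products for $c<1$]\label{thm:sublog}
Fix $0<c<1$ and $0<\varepsilon<1-c$. Let $K=\lceil c\log_2N\rceil$ and $M\le A_0N2^K$. With probability $1-o(1)$ over the supports, every PS refutation of every unsatisfiable signing has size at least $\exp(N^{1-c-\varepsilon})$, with no restriction on product-width.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:supports}(c) with $\eta=\varepsilon/12$, and put $\rho=(1-2\eta)K$. Use the odd system with the smaller parameter
\[
 r=\frac{\kappa N}{K(K+1)}.
\]
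Then $d=\Theta(N/K)$ and $w=\Theta(N/K^2)$.

\paragraph{Admissible sets.}
For each clause fix one tight assignment to its support, called a \emph{clause item}. Each of the $2N$ assignments to a single variable is a \emph{variable item}. A set $R$ of items is \emph{admissible} if
\begin{enumerate}
\item[(i)] its items have pairwise disjoint domains, and
\item[(ii)] no nonempty short set $T$ of clauses, none of which has its item in $R$, satisfies $E(T)\subseteq\dom R$.
\end{enumerate}
The empty set is admissible by expansion.

Let $R$ be admissible, and let $T$ be any short set with $E(T)\subseteq\dom R$. Deleting from $T$ the clauses whose items lie in $R$ preserves this inclusion. By (ii), every clause of $T$ therefore has its item in $R$. Two facts follow. First, $R$ defines a consistent assignment, since tight assignments are allowed. Second, every subset $R'\subseteq R$ is admissible. Indeed, if $E(T)\subseteq\dom R'$, then the clauses of $T$ are disjoint, so their items all lie in $R'$.

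\paragraph{A random admissible set.}
Form a graph whose nodes are the clauses and the items, with two nodes adjacent if they share a variable. Its maximum degree is at most $\Lambda=K(2\Delta+2)$. Put
\[
 \lambda=\tfrac18(e\Lambda)^{-(1+6\eta)}=N^{-c(1+6\eta)-o(1)}.
\]
For a collection $\mathcal A$ of items, let $Z(\mathcal A)=\sum\lambda^{|R|}$, summed over the admissible $R\subseteq\mathcal A$. Let $\Prb_{\mathcal A}$ choose $R$ with probability $\lambda^{|R|}/Z(\mathcal A)$. Since admissibility passes to subsets,
\begin{equation}\label{eq:spread}
 \Prb_{\mathcal A}[R'\subseteq R]\le\lambda^{|R'|}\qquad\text{for every }R'.
\end{equation}
We claim that every item $I\notin\mathcal A$ satisfies
\begin{equation}\label{eq:addable}
 \Prb_{\mathcal A}[R\cup\{I\}\text{ is admissible}]\ge1/2.
\end{equation}

Condition (i) fails with probability at most $\Lambda\lambda\le1/8$. Suppose that (i) holds and that (ii) fails for a set $T$. Passing to a component, we may take $T$ connected. Let $R'$ consist of the items of $R\cup\{I\}$ that meet $E(T)$. Since $R$ is admissible, $I\in R'$. The nodes of $T$ and $R'$ form a connected set in the graph.

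Put $t=|T|$, and let $R'$ have $n_1$ clause items and $n_2$ variable items, with $n=n_1+n_2$. The domains are disjoint, so $n\le Kt$. Hence $T$ and the $n_1$ clauses of $R'$ number at most $(K+1)r\le\kappa N/K$, and expansion applies to them. Their boundary lies in $\dom R'$, so
\[
 \rho(t+n_1)\le Kn_1+n_2.
\]
Thus $\rho t\le2\eta Kn$, and $t\le3\eta n$. As $t\ge1$ and $\eta<1/6$, we get $n\ge2$ and $t\le6\eta(n-1)$.

A graph of maximum degree $\Lambda$ has at most $(e\Lambda)^{m-1}$ connected $m$-sets containing a given node~\cite{bckl2013}. By \eqref{eq:spread}, the probability of this second kind of failure is at most
\[
 \sum_{n\ge2}\ \sum_{t\le6\eta(n-1)}(e\Lambda)^{n+t-1}\lambda^{n-1}
 \le2\sum_{n\ge2}8^{-(n-1)}=\frac27.
\]
Since $1/8+2/7<1/2$, this proves \eqref{eq:addable}.

\paragraph{Hitting the wide terms.}
By \eqref{eq:addable}, $Z(\mathcal A\cup\{I\})\ge(1+\lambda/2)Z(\mathcal A)$. Now let $\mathcal A$ be the collection of all items, and let $\mathcal X\subseteq\mathcal A$. Adding the items of $\mathcal X$ one at a time gives
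\[
 \Prb_{\mathcal A}[R\cap\mathcal X=\varnothing]
 =\frac{Z(\mathcal A\setminus\mathcal X)}{Z(\mathcal A)}
 \le e^{-\lambda|\mathcal X|/3}.
\]
Each wide set has more than $w$ clause items. Each wide monomial is falsified by more than $d\ge w$ variable items. So, for a refutation of size $S$, something wide survives $R$ with probability at most $2Se^{-\lambda w/3}$. Since $\lambda w\ge N^{1-c-\varepsilon/2-o(1)}$, this is $o(1)$ when $S\le\exp(N^{1-c-\varepsilon})$.

Finally, by \eqref{eq:spread} the expected size of $\dom R$ is at most
\[
 \lambda(KM+2N)\le\lambda\Lambda N/K\le\Lambda^{-6\eta}N/K=o(d).
\]
Hence some admissible $R$ contradicts Lemma~\ref{lem:criterion}.
\end{proof}

\subsection{Linear Degree at Every Logarithmic Width}

The proof of Lemma~\ref{lem:criterion} spends $K$ units of degree on each factor of a product. This is the source of the bound $N/\log N$ in~\cite{fang2026}. The next lemma spends only a constant per factor, provided that each factor is bounded away from zero.

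\begin{lemma}[products of factors with slack]\label{lem:products}
For each $0<\theta<1$ there is a constant $A\ge1$ with the following property. Let $\pE$ be a linear functional that is nonnegative on the squares of functions of degree at most $D_1$, and put $\|h\|=\pE[h^2]^{1/2}$. Let $u_1,\ldots,u_m$ be affine functions such that $\|u_ih\|\le\theta\|h\|$ whenever $\deg h<D_1$. Then
\[
 \pE\Bigl[h^2\prod_{i=1}^m(1+u_i)\Bigr]\ge0\qquad\text{whenever }\deg h+Am\le D_1.
\]
\end{lemma}

\begin{proof}
Assume $m\ge1$. For a formal power series $P=\sum_ap_ay^a$ in $y_1,\ldots,y_m$, put $|P|=\sum_a|p_a|\theta^{|a|}$. This norm is submultiplicative. If $P$ is a polynomial and $\deg P+\deg h\le D_1$, then the hypothesis and the triangle inequality give
\begin{equation}\label{eq:calculus}
 \|P(u)h\|\le|P|\,\|h\|.
\end{equation}

Let
\[
 G=\prod_i(1+y_i),\qquad Q=\prod_i(1+y_i)^{1/2},\qquad R=\prod_i(1+y_i)^{-1/2}.
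\]
All coefficients of $Q$ and $R$ have absolute value at most $1$. Let $Q_n$ and $R_n$ be their truncations at total degree $n$, and put $B=(1-\sqrt\theta)^{-1}$. Then
\[
 |Q|,\,|R|\le B^m,\qquad|Q-Q_n|,\,|R-R_n|\le\theta^{n/2}B^m.
\]
Choose a positive integer $A_1$ with $\theta^{A_1/2}\le B^{-4}/8$, and put $n=A_1m$ and $A=2A_1$. Since $Q^2=G$ and $QR=1$,
\[
 |G-Q_n^2|,\ |1-R_nQ_n|\le2\theta^{n/2}B^{2m}\le B^{-2m}/4.
\]
Both $G-Q_n^2$ and $1-R_nQ_n$ are polynomials of degree at most $Am$. By \eqref{eq:calculus},
\[
 \|h\|\le\|R_n(u)Q_n(u)h\|+\tfrac14\|h\|\le B^m\|Q_n(u)h\|+\tfrac14\|h\|.
\]
So $\|Q_n(u)h\|\ge\frac34B^{-m}\|h\|$. The Cauchy--Schwarz inequality and \eqref{eq:calculus} now give
\[
 \pE[h^2G(u)]\ge\|Q_n(u)h\|^2-|G-Q_n^2|\,\|h\|^2
 \ge\left(\tfrac9{16}-\tfrac14\right)B^{-2m}\|h\|^2\ge0.\qedhere
\]
\end{proof}

The odd system has no slack, because it allows tight clauses. We replace it by a system that forces a positive fraction of the literals in every clause to be true.

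\begin{theorem}[linear degree and linear product-width]\label{thm:degree}
Fix $c>0$. Let $K=\lceil c\log_2N\rceil$ and $M\le A_0N2^K$. There is a constant $a>0$ such that, with probability $1-o(1)$ over the supports, every unsatisfiable signing has the following properties.
\begin{enumerate}
\item[(a)] Every PS refutation has degree $\Omega(N)$, with no restriction on product-width.
\item[(b)] Every PS refutation with at most $aN$ clause inequalities in each product has size $2^{\Omega(N)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:supports}(c), we may assume that the supports form an $(r,7K/8)$-expander with $r=\kappa N/K$.

There is a linear code $V\subseteq\mathbb F_2^K$ of dimension $\lfloor K/10\rfloor$ whose nonzero words have weight at least $K/4$. Indeed, at most $2^{0.82K}$ vectors have smaller weight, so a random generator matrix works. Each $y\in\mathbb F_2^K$ defines a character $v\mapsto(-1)^{v\cdot y}$ of $V$. At most $2^{0.081K}<|V|$ vectors have weight at most $K/100$. Hence $V$ has a character $b_0$ that is defined by none of them.

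For a clause $C$, let $y$ list the truth values of its literals, and impose $(-1)^{v\cdot y}=b_0(v)$ for all $v\in V$. This is a parity system in which every allowed assignment has $t_C>K/100$.

Consider a combination $v$ with $|v|\le r$, and let $T$ be the set of clauses at which it is nonempty. Its entries have at least $K|T|/4$ elements in total. At most $K|T|/8$ incidences of $T$ involve variables outside $\partial T$. Every other element of an entry belongs to $E(v)$. The system is therefore $(r,K/8)$-expanding, and Lemma~\ref{lem:pe} supplies $\pE$ with $D=\Omega(N)$.

Write $g_C=K(1+u_C)$. On allowed assignments, $|u_C|\le\theta:=0.995$ once $K\ge200$. If $\deg h\le D-K$, then expanding over the assignments $\beta$ to $E_C$ gives
\[
 \theta^2\|h\|^2-\|u_Ch\|^2=\sum_\beta\bigl(\theta^2-u_C(\beta)^2\bigr)\,\pE[(\one_\beta h)^2]\ge0.
\]
Here the terms with $\beta$ not allowed vanish by Lemma~\ref{lem:pe}(b). So Lemma~\ref{lem:products} applies with $D_1=D-K$, and
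\[
 \pE[h^2G_J]\ge0\qquad\text{whenever }\deg h+A|J|\le D-K.
\]
Applying $\pE$ to a refutation of degree at most $(D-K)/A$ would give $-1\ge0$. This proves (a).

For (b), move the literal axioms into the squares, so that the product-width is at most $aN$. Choose $a$ smaller than half the constant in (a), and apply Theorem~\ref{thm:ah}.
\end{proof}

Part (b) reaches the point at which a single product is exponentially long when written out. Define the \emph{expanded size} of a refutation to be its size plus the number of monomials in its products, multiplied out in $\mathbb R[x,\bar x]$ without Boolean reduction.

\begin{corollary}[expanded size]\label{cor:expanded}
In the setting of Theorem~\ref{thm:degree}, with probability $1-o(1)$, every PS refutation of every unsatisfiable signing has expanded size $2^{\Omega(N)}$, with no restriction on product-width.
\end{corollary}

\begin{proof}
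By Theorem~\ref{thm:degree}(b), we may assume that some product contains a set $J$ of more than $aN$ clauses. Choose $m=\lfloor\min(a,\kappa/2)N\rfloor$ of them. Expansion gives $|\Gamma(T)|\ge|T|$ for every subset $T$ of these clauses. By Hall's theorem, we can select one literal from each, on $m$ distinct variables.

In the expansion of $G_J$, every contribution to a monomial of degree $i$ has sign $(-1)^{|J|-i}$, so nothing cancels. Each subset of the selected literals gives a different monomial. Thus $G_J$ has at least $2^m$ monomials, and further literal factors do not change this number.
\end{proof}

These conclusions depend only on an event of probability $1-o(1)$ for the supports. In the ensemble of~\cite{fang2026}, unique satisfiability has positive limiting probability, and the companions keep the original supports. So, conditional on unique satisfiability, Theorem~\ref{thm:degree} and Corollary~\ref{cor:expanded} hold for all companions with probability $1-o(1)$.

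\section{From Subsumed Clauses to Short Refutations}

Theorems~\ref{thm:constant} and~\ref{thm:sublog} were proved directly, without a trade-off between size and degree. We now show that no such trade-off exists for unrestricted products.

\begin{theorem}[short refutations after padding]\label{thm:padding}
Let $F=C_1\wedge\cdots\wedge C_M$ be any unsatisfiable CNF, let $z$ be a new variable, and put
\[
 F^+=F\wedge z\wedge\bigwedge_{i=1}^M(C_i\vee z).
\]
Then $F^+$ has a PS refutation of size $M+1$ and product-width $M$. If $F^+$ has a PS refutation of degree $\delta$, then $F$ has one of degree at most $\delta$.
\end{theorem}

\begin{proof}
The unit clause gives the axiom $z-1\ge0$. We claim that
\[
 -1\equiv(z-1)+\sum_{i=1}^Mz^2\,g_{C_i}\prod_{j<i}g_{C_j\vee z}.
\]
This is clear at $z=0$. At $z=1$ we have $g_{C_j\vee z}=t_{C_j}$, and the sum telescopes:
\[
 \sum_{i=1}^M(t_{C_i}-1)\prod_{j<i}t_{C_j}=\prod_{j=1}^Mt_{C_j}-1.
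\]
The last product vanishes at every assignment, because $F$ is unsatisfiable.

For the second statement, substitute $z=1$ in a refutation of $F^+$. The axiom $z-1$ becomes zero, and each $g_{C_j\vee z}$ becomes a sum of literal axioms. Distributing these sums and merging repeated literals gives a refutation of $F$ of no greater degree.
\end{proof}

\begin{corollary}[the product-width term is necessary]\label{cor:tradeoff}
There are a constant $a>0$ and unsatisfiable CNFs of width $4$, with $N+1$ variables and $O(N)$ clauses, such that:
\begin{enumerate}
\item[(a)] every PS refutation has degree $\Omega(N)$;
\item[(b)] every PS refutation of product-width at most $aN$ has size $2^{\Omega(N)}$;
\item[(c)] some PS refutation of product-width $6N$ has size $6N+1$;
\item[(d)] after one variable is assigned and the satisfied clauses are deleted, every PS refutation has size $2^{\Omega(N)}$, at any product-width.
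\end{enumerate}
In particular, the term $w$ in Theorem~\ref{thm:ah} cannot be replaced by $o(w)$.
\end{corollary}

\begin{proof}
A random $3$-CNF $F$ with $6N$ clauses is unsatisfiable with probability $1-o(1)$, since $2(7/8)^6<1$. Choose one that also satisfies the conclusions of Theorem~\ref{thm:constant}, and take $F^+$. Theorem~\ref{thm:padding} gives (a) and (c). Part (b) follows from (a) and Theorem~\ref{thm:ah}. Setting $z=1$ leaves $F$, which gives (d). A term $o(w)$ in Theorem~\ref{thm:ah} would turn (c) into a refutation of degree $o(N)$, contrary to (a).
\end{proof}

The refutation in Theorem~\ref{thm:padding} relies on the size measure of~\cite{ah2019,fang2026}, which does not charge for verifying the identity on the cube. The lower bounds of Theorems~\ref{thm:constant} and~\ref{thm:sublog} hold in spite of this freedom, and so they also hold for every measure that charges more.

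\section{Discussion}

\subsection{The Range of the Lower Bounds}

Table~\ref{tab:summary} compares the results with those obtained by combining the odd system with Theorem~\ref{thm:ah}. For $c>1$ the middle column is the argument of~\cite{fang2026}.

\begin{table}[h]
\centering
\small
\caption{PS lower bounds for all unsatisfiable signings of typical supports. Here $w$ is the product-width and $a>0$ is a small constant.}
\label{tab:summary}
\begin{tabular}{@{}lll@{}}
\toprule
Width and measure & Earlier method & This paper\\
\midrule
Fixed $K\ge3$, size & $2^{\Omega(N)}$ for $w\le aN$ & $2^{\Omega(N)}$ for all $w$\\
$c<1$, size, all $w$ & no bound & $\exp(N^{1-c-\varepsilon})$\\
$c>0$, size & $2^{\Omega(N)}$ for $w\le aN/\log N$ & $2^{\Omega(N)}$ for $w\le aN$\\
$c>0$, degree, all $w$ & $\Omega(N/\log N)$ & $\Omega(N)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The Remaining Case}

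We have not proved a superpolynomial size lower bound for $c\ge1$ when products are both unrestricted and uncharged. This range includes the uniquely satisfiable formulas of~\cite{fang2026}, and the bounded offsets from $\log_2N$ studied by Liu and Zhao~\cite{lz2026}.

Two facts locate the difficulty. First, a uniform assignment makes some clause of $J$ tight with probability at most $|J|K2^{-K}$. When $c>1$, a product can thus have far more than $N$ factors and still be nonzero on almost the whole cube. Our restrictions do not remove such a product, and Lemma~\ref{lem:products} does not reach it. Second, Theorem~\ref{thm:padding} applies to the companions themselves. A lower bound for them must use a property, such as expansion, that is destroyed by adding subsumed clauses. It cannot follow from their degree alone.

\section{Conclusion}

Long products of clause inequalities can reduce PS size from exponential to linear, and one variable with a linear number of extra clauses is enough to make this happen. On typical supports of constant width they leave the size exponential, for every unsatisfiable choice of signs. At width $c\log_2N$ with $c<1$ the size remains at least $\exp(N^{1-c-\varepsilon})$. At every logarithmic width, the degree remains linear and the expanded size remains exponential. Whether uncharged products of unrestricted width can give short refutations for $c\ge1$ is the question left open.

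\end{document}
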